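\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\X}{\bm{X}}
\newcommand{\W}{\bm{W}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning curves for the multi-class perceptron\\ by planting the minimiser}
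\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-dimensional limit of regularised empirical risk minimisation in the
multi-class teacher-student perceptron was determined by Cornacchia, Mignacco,
Veiga, Gerbelot, Loureiro and Zdeborov\'a. Their proof imports the state
evolution of a matrix-valued message passing algorithm and an analysis of its
convergence. We give a short, self-contained proof. We first sample the
predicted estimator, with independent rows, and then build an exactly Gaussian
data matrix for which it is almost stationary. The matrix is assembled along the
martingale increments of the prediction, and two monotonicity inequalities show
that these increments exhaust it. The argument covers every loss and regulariser
allowed in the original theorem. It needs no second derivatives, no
invertibility of the overlaps and no uniqueness of the fixed point.
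\end{abstract}

\tableofcontents

\section{Introduction}

The teacher-student perceptron \cite{gardner} is a basic solvable model of
supervised learning. With two classes, the limiting behaviour of convex
empirical risk minimisation (ERM) follows from Gordon's comparison inequality
\cite{aubin}. With more classes the weights form a matrix, and that inequality
no longer applies. The main theorem of Cornacchia et al.\
\cite[Theorem~2.1]{source} settles this case. It describes the estimator and its
predictions on the training set by proximal maps of Gaussian vectors, whose
parameters solve six matrix equations.

The proof in \cite{source} follows the strategy of Bayati and Montanari
\cite{bayati}. It conditions on the teacher, fixes the overlap with a Lagrange
multiplier, exchanges a minimum and a maximum, and solves the inner problem by
approximate message passing (AMP). State evolution is quoted from
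\cite{javanmard,gerbelot} and convergence of the iterates from \cite{loureiro}.
\c{C}akmak, Lu and Opper \cite{cakmak} argue that this convergence step is
incomplete. They give an independent AMP proof, the simplest earlier one that we
know, for the ridge penalty and a three times differentiable loss with bounded
Hessian. It combines a decoupling theorem, a contraction estimate for the
two-time covariances and a bound on a spectral radius. Two more general
frameworks also address matrix-valued estimators. Asgari, Montanari and Saeed
\cite{asgari} use the Kac--Rice formula, which requires the asymptotics of a
random determinant. Ghane, Malik and Hassibi \cite{ghane} prove a matrix version
of the convex Gaussian min-max theorem, and discuss related work of Bosch. Their
theorem compares optimal values, so its use here would still require solving a
nested auxiliary problem and perturbing it to reach the minimiser.

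This paper makes the following {\bf main contributions}:
\begin{description}
\item[C1] We prove \cite[Theorem~2.1]{source} from textbook facts: the law of
large numbers, the operator norm bound for a Gaussian matrix, Gaussian
integration by parts and the Efron--Stein inequality. The last two serve only to
match the form of the original statement.
\item[C2] We obtain a coupling under which the estimator is close to a matrix
with independent rows. It holds for any solution of the equations, singular
overlaps included, and for any teacher with finite second moments. For the ridge
penalty and smooth losses, a coupling of this kind is in \cite{cakmak}.
\end{description}

Our approach is to draw the answer first and the data afterwards. The difficulty
is a circular dependence. A Gaussian matrix keeps its law when its image of a
vector is replaced by a fresh Gaussian, but only if the vector is chosen before
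the image. Here the weights depend on the image of the loss gradients, and the
loss gradients depend on the image of the weights. We break the circle by
revealing both in small pieces.

Several ingredients are borrowed. Exposing a Gaussian matrix along adaptively
chosen directions is Bolthausen's technique \cite{bolthausen}, which Lu
\cite{lu} turned into a way of generating the matrix. Reeves \cite{reeves}
builds an exact coupling whose directions come from the idealised process, and
writes the Onsager coefficients as moments, as we do. Martingale increments
serve as directions in Montanari's incremental AMP \cite{montanari}. Planting is
a standard device \cite{zdeborova}, applied to mean-field fixed points by Huang
\cite{huang}. The covariances in Lemma~\ref{lem:exhaust} are the counterpart of
the two-time covariances in \cite{bolthausen,bayati,cakmak}, and our last step,
from a small gradient to a small distance, is that of \cite{bayati,cakmak}. What
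we add is the backward construction of the data around the final answer. It
leaves no algorithm to track, and its error obeys a one-line recursion.

\paragraph{The data model ---}
Call a matrix in $\R^{n\times d}$ a \emph{Gaussian design} if its entries are
i.i.d.\ $\cN(0,1/d)$. The data matrix $\X$ is a Gaussian design, so it includes
the factor $1/\sqrt d$ of \cite{source}. The teacher $\W^*\in\R^{d\times k}$ is
independent of $\X$. The labels are $y_\mu=\phi((\X\W^*)_\mu)$, where the
subscript selects a row and $\phi(v)$ is the one-hot encoding of the largest
coordinate of $v\in\R^k$. Ties go to the smallest index.

\paragraph{Empirical risk minimisation ---}
The student computes
\begin{equation}\label{eq:erm}
\hat\W=\argmin_{\bm B\in\R^{d\times k}}\cR(\bm B),\qquad
\cR(\bm B)=\sum_{\mu=1}^n\ell\big((\X\bm B)_\mu,y_\mu\big)+\sum_{i=1}^d r(\bm B_i),
\end{equation}
and we set $\hat\Z=\X\hat\W$. The main examples are the square and cross-entropy
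losses with $r(v)=\lambda|v|^2/2$.

\paragraph{Generalisation error ---}
For a fresh Gaussian input $x\in\R^d$, the misclassification rate is
$\varepsilon_{\rm gen}=\pr\big(\phi(\hat\W^\top x)\neq\phi(\W^{*\top}x)\big)$.

\section{Main theoretical results}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius
norm. For random matrices, $\bm b\simeq\bm b'$ means that
$\|\bm b-\bm b'\|/\sqrt d\to0$ in probability. As in
\cite[Appendix~D.3]{source}, a sequence of functions $\psi:\R^{p\times k}\to\R$
is \emph{pseudo-Lipschitz of order 2} if, for some $L$ independent of $p$,
\begin{equation}\label{eq:pl}
|\psi(\bm b)-\psi(\bm b')|\le
L\Big(1+\frac{\|\bm b\|+\|\bm b'\|}{\sqrt p}\Big)\frac{\|\bm b-\bm b'\|}{\sqrt p}.
\end{equation}

\subsection{Performance of empirical risk minimisation}

Each of the following hypotheses is implied by its namesake in \cite{source}.

\medskip\noindent\textbf{Assumptions:}
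\begin{itemize}
\item[\textbf{(A1)}] For each label $y$, the loss $\ell(\cdot,y)$ is convex and
differentiable, with $|\nabla\ell(z,y)|\le C(1+|z|)$. The regulariser $r$ is
differentiable and $\lambda$-strongly convex for some $\lambda>0$.
\item[\textbf{(A2)}] $k$ is fixed and $n,d\to\infty$ with
$n/d\to\alpha\in(0,\infty)$.
\item[\textbf{(A3)}] The rows of $\W^*$ are i.i.d.\ copies of a vector $w^*$
with finite second moment $Q^*=\E\,w^*w^{*\top}$.
\end{itemize}

The limit is described by six $k\times k$ matrices $(m,q,V,\hat m,\hat q,\hat V)$
such that
\[
\Sigma=\begin{pmatrix}Q^*&m\\ m^\top&q\end{pmatrix}\succeq0,\qquad
\hat q\succeq0,\qquad V\succ0,\qquad \hat V\succeq0 .
\]
They define the Lipschitz maps
\begin{gather*}
f_w(b)=\argmin_{v\in\R^k}\Big\{r(v)+\tfrac12v^\top\hat Vv-b^\top v\Big\},\qquad
f_\out(y,\omega)=V^{-1}\big(\prox_{V\ell(\cdot,y)}(\omega)-\omega\big),\\
\prox_{V\ell(\cdot,y)}(\omega)=
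\argmin_{v\in\R^k}\Big\{\ell(v,y)+\tfrac12(v-\omega)^\top V^{-1}(v-\omega)\Big\}.
\end{gather*}
Let $w^*$, $\gamma\sim\cN(0,\hat q)$ and $(s,\omega)\sim\cN(0,\Sigma)$ be
independent, and put
\begin{equation}\label{eq:wz}
w=f_w(\hat m^\top w^*+\gamma),\qquad a=f_\out(\phi(s),\omega),\qquad
z=\omega+Va=\prox_{V\ell(\cdot,\phi(s))}(\omega).
\end{equation}
The self-consistent equations are
\begin{equation}\label{eq:se}
\begin{aligned}
m&=\E\,w^*w^\top, & q&=\E\,ww^\top, & \hat qV&=\E\,\gamma w^\top,\\
Q^*\hat m-m\hat V&=\alpha\E\,sa^\top,\quad & \hat q&=\alpha\E\,aa^\top,\quad &
m^\top\hat m-q\hat V&=\alpha\E\,\omega a^\top .
\end{aligned}
\end{equation}
Appendix~\ref{app:equations} checks that every solution of the system in
\cite{source} solves \eqref{eq:se}, and that the limit laws there are those of
$w$ and $z$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and fix any solution of \eqref{eq:se}. Let $(\W^*,\W)$ have
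$d$ i.i.d.\ rows distributed as $(w^*,w)$, and let $\Z$ have $n$ i.i.d.\ rows
distributed as $z$. These matrices can be coupled with a Gaussian design $\X$,
independent of $\W^*$, so that
\begin{equation}\label{eq:coupling}
\hat\W\simeq\W,\qquad \hat\Z\simeq\Z .
\end{equation}
Consequently, for all $\psi_1:\R^{d\times k}\to\R$ and
$\psi_2:\R^{n\times k}\to\R$ that are pseudo-Lipschitz of order 2,
\begin{equation}\label{eq:tests}
\psi_1(\hat\W)-\E\psi_1(\W)\toP0,\qquad \psi_2(\hat\Z)-\E\psi_2(\Z)\toP0 .
\end{equation}
\end{theorem}

Statement \eqref{eq:tests} is \cite[Theorem~2.1]{source}. The printed version
evaluates $\psi_1$ and $\psi_2$ at a single vector on the right-hand side. We
read this as the matrix of independent copies, which includes the case where the
test functions are averages over rows. The proximal maps in that theorem act on
$\R^k$, so the objective is a sum over rows as in \eqref{eq:erm}; this is made
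explicit at the end of \cite[Appendix~D.2]{source}. We do not treat the
intermediate formulas of that appendix for non-separable objectives. As in
\cite{source,cakmak}, a solution of the equations is taken as given. Its
uniqueness is not used.

\paragraph{Proof outline.}
Stack independent copies of the vectors in \eqref{eq:wz} into matrices, written
in bold. By definition $\bm a=-\nabla\ell(\Z,\phi(\bm s))$, row by row. Hence
$\W$ is almost stationary for $\cR$ as soon as
\[
\X\W^*\simeq\bm s,\qquad \X\W\simeq\Z,\qquad \X^\top\bm a\simeq\nabla r(\W).
\]
We construct such an $\X$. The part of $(w^*,w)$ that can be predicted from the
information at hand accounts for part of the covariance of $(s,\omega)$, and we
reveal that part of $(s,\omega)$. This improves the prediction of $a$, which
lets us reveal part of $\gamma$, and so on. Convexity forces the unrevealed
variance to vanish (Lemma~\ref{lem:exhaust}). Each improvement is known before
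the Gaussian piece that it releases, so the piece can be written into $\X$ as
its image without changing the law of $\X$ (Proposition~\ref{prop:plant}).
Strong convexity then puts $\hat\W$ next to $\W$. The complete proof is in
Appendix~\ref{app:proof}.

\subsection{Generalisation error}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, $\W^{*\top}\hat\W/d\to m$ and
$\hat\W^\top\hat\W/d\to q$ in probability. In particular, all solutions of
\eqref{eq:se} have the same $m$ and $q$. If almost surely neither $s$ nor
$\omega$ has two equal coordinates, then
$\varepsilon_{\rm gen}\to\pr\big(\phi(s)\ne\phi(\omega)\big)$.
\end{corollary}

\begin{proof}
The overlaps converge by \eqref{eq:coupling} and the law of large numbers. Take
$x\sim\cN(0,I_d/d)$. Given $(\X,\W^*)$, the vector
$(\W^{*\top}x,\hat\W^\top x)$ is centred Gaussian, with covariance tending to
$\Sigma$ in probability. The set $\{\phi(s)\neq\phi(\omega)\}$ has a
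$\cN(0,\Sigma)$-null boundary, and bounded convergence concludes.
\end{proof}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Equations for the overlap parameters}\label{app:equations}

This section only translates notation. With $\xi\sim\cN(0,I_k)$, the system of
\cite[Theorem~2.1]{source} is
\begin{equation}\label{eq:orig}
\begin{aligned}
m&=\E[\cZ_w^*f_w^*f_w^\top], &
\hat m&=\alpha\E\textstyle\sum_y\cZ^*_\out f^*_\out f_\out^\top,\\
q&=\E[\cZ_w^*f_wf_w^\top], &
\hat q&=\alpha\E\textstyle\sum_y\cZ^*_\out f_\out f_\out^\top,\\
V&=\E[\cZ_w^*\,\partial f_w],\qquad &
\hat V&=-\alpha\E\textstyle\sum_y\cZ^*_\out\,\partial_\omega f_\out .
\end{aligned}
\end{equation}
Here $f_w$ is evaluated at $\hat q^{1/2}\xi$, and $f_\out$ at $(y,\omega)$ with
$\omega=q^{1/2}\xi$. The starred factors, recalled below, presuppose that $q$
and $\hat q$ are invertible. We fix the transposes by putting the teacher index
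first in $m$ and $\hat m$. In \cite{source} the symbol $f_\out$ has two
meanings: the proximal map in the limit of $\hat\Z$, and our $f_\out$ in the
equations (see Appendix~C there).

\paragraph{Prior terms ---}
With $c=\hat q^{-1/2}\hat m^\top w^*$, one has
$\cZ^*_w=\E_{w^*}[e^{c^\top\xi-|c|^2/2}]$ and
$\cZ^*_wf^*_w=\E_{w^*}[w^*e^{c^\top\xi-|c|^2/2}]$. The exponential is the
density of $\cN(c,I_k)$ with respect to $\cN(0,I_k)$. Weighting by it turns
$\hat q^{1/2}\xi$ into $\hat m^\top w^*+\gamma$, and $f_w$ into $w$. The left
column of \eqref{eq:orig} therefore reads $m=\E\,w^*w^\top$, $q=\E\,ww^\top$ and
$V=\E\,\partial f_w(\hat m^\top w^*+\gamma)$. Gaussian integration by parts
gives $\E\,\gamma w^\top=\hat qV$.

\paragraph{Output terms ---}
Given $\omega$, the law of $s$ is $\cN(\bar s,\rho)$, with
$\bar s=mq^{-1}\omega$ and $\rho=Q^*-mq^{-1}m^\top$. Let $p_y(\bar s)$ be the
probability of the label $y$ under this law. Then $\cZ^*_\out=p_y(\bar s)$ and
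$\cZ^*_\out f^*_\out=\nabla p_y(\bar s)$. So weighting by $\cZ^*_\out$ amounts
to setting $y=\phi(s)$. This identifies the law of $z$ and gives
$\hat q=\alpha\E\,aa^\top$.

The map $f_w$ is continuous and onto, so $w$ has full support given $w^*$. Hence
$\rho$, which is the second moment of $w^*-mq^{-1}w$, has the same range as
$Q^*$. On this subspace, which contains $\bar s$, each $p_y$ is smooth with
bounded gradient. Differentiating the Gaussian density gives
$\rho\nabla p_y(\bar s)=\E[(s-\bar s)\mathbf 1_{\phi(s)=y}\mid\omega]$. This
identity, and integration by parts in $\omega$ applied to
$\E[a\mid\omega]=\sum_yp_y(mq^{-1}\omega)f_\out(y,\omega)$, yield
\[
\alpha\E\,(s-\bar s)a^\top=\rho\hat m,\qquad
\alpha\E\,\omega a^\top=m^\top\hat m-q\hat V .
\]
Adding $mq^{-1}$ times the second equation to the first gives
$\alpha\E\,sa^\top=Q^*\hat m-m\hat V$. Thus \eqref{eq:orig} implies
\eqref{eq:se}. The form \eqref{eq:se} remains meaningful when $\hat q$ is
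singular, as happens for the cross-entropy loss, where the coordinates of $a$
sum to zero.

\section{Proof of the main theorem}\label{app:proof}

\subsection{The limiting problem}

Group the variables as
\[
u=\begin{pmatrix}w^*\\ w\end{pmatrix},\qquad
\eta=\begin{pmatrix}s\\ \omega\end{pmatrix},\qquad
M=\begin{pmatrix}0&V\end{pmatrix}\in\R^{k\times2k},\qquad
N=\begin{pmatrix}\hat m\\ -\hat V\end{pmatrix}\in\R^{2k\times k}.
\]
The vectors $u$ and $a$ are square integrable. Since $\E\,\gamma w^{*\top}=0$,
equations \eqref{eq:se} take the symmetric form
\begin{align}
\Cov\eta&=\E\,uu^\top, & \Cov\gamma&=\alpha\E\,aa^\top,\label{eq:cov}\\
\E\,\gamma u^\top&=(\Cov\gamma)M, & \alpha\E\,\eta a^\top&=(\Cov\eta)N.\label{eq:corr}
\end{align}
The definitions \eqref{eq:wz} and their first-order conditions give
\begin{equation}\label{eq:kkt}
\begin{pmatrix}s\\ z\end{pmatrix}=\eta+M^\top a,\qquad
\nabla\ell(z,\phi(s))=-a,\qquad \nabla r(w)=\gamma+N^\top u .
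\end{equation}

\subsection{Revealing the Gaussian fields}\label{sec:reveal}

Nothing in this subsection depends on $n$ or $d$. Start from
$(u_0,a_0,\eta_0,\gamma_0)=(u,a,\eta,\gamma)$ and $\cF_0=\sigma(w^*)$. We
maintain the following property, which holds at $t=0$ by \eqref{eq:cov}:
\begin{equation}\label{eq:inv}
\eta_t\sim\cN(0,\E\,u_tu_t^\top),\quad
\gamma_t\sim\cN(0,\alpha\E\,a_ta_t^\top)\quad\text{and}\quad\cF_t
\quad\text{are independent.}
\end{equation}
At time $t$, define
\[
\bar u_t=\E[u_t\mid\cF_t],\quad \bar a_t=\E[a_t\mid\cF_t],\quad
D_t=(\E\,\bar u_t\bar u_t^\top)^{1/2},\quad
\hat D_t=(\alpha\E\,\bar a_t\bar a_t^\top)^{1/2},
\]
and split the four vectors as
\begin{equation}\label{eq:split}
\begin{aligned}
u_t&=\bar u_t+u_{t+1},\qquad & \eta_t&=D_tg_t+\eta_{t+1},\\
a_t&=\bar a_t+a_{t+1}, & \gamma_t&=\hat D_th_t+\gamma_{t+1}.
\end{aligned}
\end{equation}
The left column defines $u_{t+1}$ and $a_{t+1}$. For the right column,
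orthogonality gives $\Cov\eta_t=D_t^2+\E\,u_{t+1}u_{t+1}^\top$. So $\eta_t$ has
the law of $D_tg+\eta'$, where $g\sim\cN(0,I_{2k})$ and
$\eta'\sim\cN(0,\E\,u_{t+1}u_{t+1}^\top)$ are independent. Using fresh
randomness, draw $(g_t,\eta_{t+1})$ from the conditional law of $(g,\eta')$
given $D_tg+\eta'=\eta_t$. Split $\gamma_t$ in the same way, with
$h_t\sim\cN(0,I_k)$. Then $g_t,h_t,\eta_{t+1},\gamma_{t+1}$ and $\cF_t$ are
independent, and \eqref{eq:inv} holds at time $t+1$ with
$\cF_{t+1}=\sigma(\cF_t,g_t,h_t)$.

By construction, $\eta-\eta_t$ and $\gamma-\gamma_t$ are $\cF_t$-measurable, and
\[
u_{t+1}=u-\E[u\mid\cF_t],\qquad a_{t+1}=a-\E[a\mid\cF_t].
\]
The \emph{weight variables} $(u_t,\gamma_t,h_t)_{t\ge0}$ are independent of the
\emph{sample variables} $(a_t,\eta_t,g_t)_{t\ge0}$. In particular $\bar u_t$ is
a function of $(w^*,h_0,\dots,h_{t-1})$, and $\bar a_t$ is a function of
$(g_0,\dots,g_{t-1})$.

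The pieces inherit \eqref{eq:corr}. Indeed, if $\xi$ is $h_t$ or $\gamma_t$,
then $(\xi,\gamma)$ is centred Gaussian and independent of $w^*$, so
$\E[\xi\mid w^*,\gamma]=J\gamma$ for some matrix $J$. As $u$ is a function of
$(w^*,\gamma)$, we get $\E\,\xi u^\top=J(\Cov\gamma)M=(\E\,\xi\gamma^\top)M$.
The same argument applies to $a$, which is a function of $\eta$. Therefore
\begin{align}
\E\,h_tu^\top&=\hat D_tM, & \alpha\E\,g_ta^\top&=D_tN,\label{eq:piece}\\
\E\,\gamma_tu^\top&=(\Cov\gamma_t)M, & \alpha\E\,\eta_ta^\top&=(\Cov\eta_t)N.\label{eq:rest}
\end{align}

\begin{lemma}\label{lem:exhaust}
$\E|u_t|^2+\E|a_t|^2\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $t\ge1$. Since $w^*$ is $\cF_0$-measurable, $u_t$ has the form $(0,w_t)$. By
\eqref{eq:inv}, $\eta_t$ has the form $(0,\omega_t)$, so $s$ is
$\cF_t$-measurable. Put
\[
q_t=\E\,w_tw_t^\top=\Cov\omega_t,\qquad
\hat q_t=\alpha\E\,a_ta_t^\top=\Cov\gamma_t .
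\]
If $F$ is the gradient of a convex function, and $x$ and $F(x)$ are square
integrable, then
\[
\E\,(x-\E x)^\top F(x)=\E\,(x-\E x)^\top\big(F(x)-F(\E x)\big)\ge0 .
\]
Apply this conditionally on $\cF_t$, first to $x=w$ with
$F(v)=\nabla r(v)-\lambda v$, then to $x=z$ with $F=\nabla\ell(\cdot,\phi(s))$.
Use \eqref{eq:kkt}, \eqref{eq:rest} and
$\E\,w_{t+1}^\top\gamma=\E\,w^\top\gamma_t$ to obtain
\begin{align*}
0&\le\E\,w_{t+1}^\top\big(\gamma+\hat m^\top w^*-\hat Vw-\lambda w\big)
 =\Tr(V\hat q_t)-\Tr(\hat Vq_{t+1})-\lambda\Tr q_{t+1},\\
0&\le-\alpha\E\,(\omega_t+Va_{t+1})^\top a
 =\Tr(\hat Vq_t)-\Tr(V\hat q_{t+1}).
\end{align*}
Adding the two lines shows that the nonnegative quantity
$\Tr(\hat Vq_t)+\Tr(V\hat q_t)$ drops by at least $\lambda\Tr q_{t+1}$ at each
step. Hence $q_t\to0$. The second line and $V\succ0$ then give $\hat q_t\to0$.
\end{proof}

\subsection{Building the data matrix}

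Take $d$ independent copies of the weight variables and, independently, $n$
independent copies of the sample variables. A bold letter denotes the matrix
whose rows are these copies. Thus $\bm u=(\W^*,\W)$, and
$\bm\eta+\bm aM=(\bm s,\Z)$ by \eqref{eq:kkt}.

\begin{proposition}\label{prop:plant}
There is a Gaussian design $\X$, independent of $\W^*$, such that
\[
\X\bm u\simeq\bm\eta+\bm aM,\qquad \X^\top\bm a\simeq\bm\gamma+\bm uN .
\]
\end{proposition}

\begin{proof}
Let $\cG_t=\sigma(\W^*,\bm g_j,\bm h_j:j<t)$. For $n,d\ge2k$, take
$\cG_t$-measurable polar decompositions
\[
\bar{\bm u}_t=\sqrt d\,O_tR_t,\qquad \bar{\bm a}_t=\sqrt d\,\hat O_t\hat R_t,
\]
where $O_t\in\R^{d\times2k}$ and $\hat O_t\in\R^{n\times k}$ have orthonormal
columns. By the law of large numbers,
$R_t=(\bar{\bm u}_t^\top\bar{\bm u}_t/d)^{1/2}\to D_t$ in probability, and
likewise $\hat R_t\to\hat D_t$. Put $P_t=I_d-O_tO_t^\top$ and
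$\hat P_t=I_n-\hat O_t\hat O_t^\top$.

Fix $T$, and let $\X_T$ be a Gaussian design independent of everything above.
For $t=T-1,\dots,0$, define
\begin{equation}\label{eq:build}
\X_t=\hat P_t\Big(\X_{t+1}P_t+\frac{\bm g_tO_t^\top}{\sqrt d}\Big)
+\frac{\hat O_t\bm h_t^\top}{\sqrt d}.
\end{equation}

\emph{Step 1: $\X_t$ is a Gaussian design independent of $\cG_t$.}
Suppose this holds for $t+1$. Given $\cG_t$, the matrices $O_t,\hat O_t$ are
constant, while $\X_{t+1},\bm g_t,\bm h_t$ are independent and keep their laws.
The bracket in \eqref{eq:build} then has independent centred Gaussian rows with
covariance $(P_t+O_tO_t^\top)/d=I_d/d$. So it is a Gaussian design, independent
of $\bm h_t$. The same computation on columns shows that $\X_t$ is a Gaussian
design given $\cG_t$, as claimed.

\emph{Step 2: the projections barely move what is unrevealed.}
Let $\bm b$ be $\bm u_{t+1}$ or $\bm\gamma_{t+1}$. Given $\cG_t$, its rows are
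independent and centred, so
\[
\E\big[\|O_t^\top\bm b\|^2\mid\cG_t\big]
=\sum_{i=1}^d|(O_t)_i|^2\,\E\big[|\bm b_i|^2\mid\cG_t\big]
\le2k\max_{i\le d}\E\big[|\bm b_i|^2\mid\cG_t\big]=o_P(d).
\]
The last bound holds for the maximum of any $d$ copies of an integrable
variable. Hence $O_t^\top\bm b\simeq0$ and $P_t\bm b\simeq\bm b$. In the same
way, $\hat O_t^\top\bm b\simeq0$ and $\hat P_t\bm b\simeq\bm b$ when $\bm b$ is
$\bm a_{t+1}$, $\bm\eta_{t+1}$ or $\bm g_t$. The case $\bm b=\bm g_t$ shows that
$\X_t$ differs by a matrix of norm $o_P(1)$ from the symmetric expression
\begin{equation}\label{eq:sym}
\hat P_t\X_{t+1}P_t+\frac{\bm g_tO_t^\top}{\sqrt d}+\frac{\hat O_t\bm h_t^\top}{\sqrt d}.
\end{equation}

\emph{Step 3: the errors do not grow.} Define
\[
\bm E_t=\X_t\bm u_t-\bm\eta_t-\bm a_tM,\qquad
\hat{\bm E}_t=\X_t^\top\bm a_t-\bm\gamma_t-\bm u_tN .
\]
Recall that $\bm u_t=\sqrt d\,O_tR_t+\bm u_{t+1}$. Step~2, the law of large
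numbers and \eqref{eq:piece} give
\[
P_t\bm u_t\simeq\bm u_{t+1},\qquad
\frac{O_t^\top\bm u_t}{\sqrt d}\toP D_t,\qquad
\frac{\bm h_t^\top\bm u_t}{d}\toP\E\,h_tu_t^\top=\E\,h_tu^\top=\hat D_tM .
\]
Multiply \eqref{eq:sym} by $\bm u_t$. Since $\|\X_{t+1}\|_{\rm op}=O_P(1)$ and
$\|\bm u_t\|+\|\bm g_t\|=O_P(\sqrt d)$,
\begin{align*}
\X_t\bm u_t
&\simeq\hat P_t\X_{t+1}\bm u_{t+1}+\bm g_tD_t+\sqrt d\,\hat O_t\hat D_tM\\
&\simeq\hat P_t\bm E_{t+1}+\bm\eta_{t+1}+\bm a_{t+1}M+\bm g_tD_t+\bar{\bm a}_tM
 \;=\;\hat P_t\bm E_{t+1}+\bm\eta_t+\bm a_tM .
\end{align*}
The second line uses Step~2, then $\hat R_t\to\hat D_t$, then \eqref{eq:split}.
On the other side we have $\hat P_t\bm a_t\simeq\bm a_{t+1}$,
$\hat O_t^\top\bm a_t/\sqrt d\to\hat D_t$ and $\bm g_t^\top\bm a_t/d\to D_tN$,
so
\[
\X_t^\top\bm a_t\simeq
P_t\hat{\bm E}_{t+1}+\bm\gamma_{t+1}+\bm u_{t+1}N+\bm h_t\hat D_t+\bar{\bm u}_tN
=P_t\hat{\bm E}_{t+1}+\bm\gamma_t+\bm u_tN .
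\]
We have shown that
\begin{equation}\label{eq:rec}
\bm E_t\simeq\hat P_t\bm E_{t+1},\qquad \hat{\bm E}_t\simeq P_t\hat{\bm E}_{t+1}.
\end{equation}

\emph{Step 4: the errors start small.}
Projections do not increase norms, so for fixed $T$, \eqref{eq:rec} gives
\[
\|\bm E_0\|+\|\hat{\bm E}_0\|\le\|\bm E_T\|+\|\hat{\bm E}_T\|+o_P(\sqrt d).
\]
As $\X_T$ is independent of $(\bm u_T,\bm a_T)$, we have
$\E\|\X_T\bm u_T\|^2=n\E|u_T|^2$ and $\E\|\X_T^\top\bm a_T\|^2=n\E|a_T|^2$.
Together with \eqref{eq:inv}, this gives
\[
\E\|\bm E_T\|^2+\E\|\hat{\bm E}_T\|^2\le Cd\,\big(\E|u_T|^2+\E|a_T|^2\big),
\]
with $C$ independent of $T$ and $d$. By Lemma~\ref{lem:exhaust} and Markov's
inequality, for every $\delta>0$,
\[
\lim_{T\to\infty}\limsup_{d\to\infty}
\pr\big(\|\bm E_0\|+\|\hat{\bm E}_0\|>\delta\sqrt d\big)=0 .
\]
Let $T=T(d)$ tend to infinity slowly enough, and take $\X=\X_0$. Step~1 is exact
for every $T$ and $d$, so $\X$ is a Gaussian design independent of
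$\cG_0=\sigma(\W^*)$.
\end{proof}

\subsection{From stationarity to the minimiser}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pose the problem \eqref{eq:erm} with the matrix $\X$ of
Proposition~\ref{prop:plant}. The pair $(\X,\W^*)$ has the required law, and by
\eqref{eq:kkt},
\begin{equation}\label{eq:planted}
(\X\W^*,\X\W)\simeq(\bm s,\Z),\qquad \X^\top\bm a\simeq\nabla r(\W),
\end{equation}
where functions act row by row.

Let $S$ be the range of $Q^*$. Almost surely it contains $s$ and all rows of
$\X\W^*$. On $S\times\R^k$ define $F(v,v')=\nabla\ell(v',\phi(v))$, which has
linear growth by (A1). A difference of two coordinates either vanishes on all of
$S$ or is almost surely nonzero at $s$. So the restriction of $\phi$ to $S$ is
almost surely constant near $s$. The gradient of a differentiable convex
function is continuous, so $F$ is almost surely continuous at $(s,z)$.
Lemma~\ref{lem:tool}(i) below now gives
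$F(\X\W^*,\X\W)\simeq F(\bm s,\Z)=-\bm a$. Since $\|\X\|_{\rm op}=O_P(1)$,
\[
\nabla\cR(\W)=\X^\top F(\X\W^*,\X\W)+\nabla r(\W)
\simeq-\X^\top\bm a+\nabla r(\W)\simeq0 .
\]
The risk is $\lambda$-strongly convex, so
$\|\hat\W-\W\|\le\|\nabla\cR(\W)\|/\lambda$. Hence $\hat\W\simeq\W$ and
$\hat\Z\simeq\X\W\simeq\Z$, which is \eqref{eq:coupling}.

By \eqref{eq:pl}, both $\psi_1(\hat\W)-\psi_1(\W)$ and
$\psi_2(\hat\Z)-\psi_2(\Z)$ then tend to zero in probability.
Lemma~\ref{lem:tool}(ii) gives \eqref{eq:tests}, a statement that does not
depend on the coupling.
\end{proof}

\subsection{Toolbox}

Under (A2), the operator norm of a Gaussian design is bounded in probability
\cite[Theorem~4.4.5]{vershynin}. If a function of $p$ independent variables
changes by at most $c$ when one variable is changed, its variance is at most
$pc^2$, by the Efron--Stein inequality \cite[Corollary~3.2]{blm}. The following
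routine lemma deals with the jumps of the labels and with test functions that
are not averages over rows.

\begin{lemma}\label{lem:tool}
Let $\bm x$ have $p\in\{n,d\}$ rows, which are i.i.d.\ copies of a square
integrable vector $x$ in a fixed Euclidean space $H$.
\begin{itemize}
\item[(i)] Let $F$ be a Borel map on $H$ with $|F(v)|\le C(1+|v|)$, almost
surely continuous at $x$. If $\bm x'$ has rows in $H$ and $\bm x'\simeq\bm x$,
then $F(\bm x')\simeq F(\bm x)$.
\item[(ii)] If $\psi$ satisfies \eqref{eq:pl}, then
$\E|\psi(\bm x)-\E\psi(\bm x)|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For some $K_0$ we have $|F(v')-F(v)|^2\le K_0(1+|v|^2+|v'-v|^2)$. So for
$K\ge K_0$, the function
\[
\Delta_K(v)=\sup_{v'\in H}\big\{|F(v')-F(v)|^2-K|v'-v|^2\big\}
\]
lies between $0$ and $K_0(1+|v|^2)$. As $K\to\infty$ it tends to zero at every
continuity point of $F$, so $\E\Delta_K(x)\to0$ by dominated convergence. It
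remains to note that, for fixed $K$,
\[
\frac1p\|F(\bm x')-F(\bm x)\|^2\le
\frac1p\sum_{i=1}^p\Delta_K(\bm x_i)+\frac Kp\|\bm x'-\bm x\|^2\toP\E\Delta_K(x).
\]

(ii) By \eqref{eq:pl} and Cauchy--Schwarz, replacing the rows of norm larger
than $B$ by zero changes $\psi(\bm x)$ by at most
$C(\E|x|^2\mathbf 1_{|x|>B})^{1/2}$ in $L^1$, uniformly in $p$. We may therefore
restrict to matrices whose rows have norm at most $B$. For these,
$|\psi(\bm b)-\psi(\bm b')|\le C_B\sqrt{\delta(\bm b,\bm b')}$, where $\delta$
is the fraction of rows that differ. The function
$\psi_K(\bm b)=\inf_{\bm b'}\{\psi(\bm b')+K\delta(\bm b,\bm b')\}$ then lies
between $\psi-C_B^2/(4K)$ and $\psi$. It changes by at most $K/p$ when one row
is changed, so the variance of $\psi_K(\bm x)$ is at most $K^2/p$. Let
$p\to\infty$ and then $K\to\infty$.
\end{proof}

\end{document}
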